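# A greedy average block Kaczmarz method with projected row norms for consistent linear systems: row-wise residual bounds and a cube-root rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** The greedy average block Kaczmarz (GABK) method of Wen, Yin, Liao and Huang can need order $\|A\|_F^2/\sigma_{\min}^2(A)$ iterations per digit of accuracy. We give a randomized subspace version in which each residual is divided by a slightly regularized norm of the projection of its row onto the search space. For a consistent system of $m$ equations, in exact arithmetic and with high probability, all these quotients decay like $k^{-3/2}\log m$ along an auxiliary sequence. Up to logarithmic factors, this improves the iteration count in three ways at once: only about $k$ leading singular values enter the Frobenius norm, the rows receive their best scaling, and the cube root is taken. Neither the scaling nor any singular value has to be known. An iteration reduces the error at least as much as a GABK step. It costs polylogarithmically many products with $A$ and $A^T$, together with a convex minimization on the stored subspace. The exponent $1/3$ in the rate is optimal among methods that access $A$ only through such products.

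**Keywords:** block Kaczmarz; greedy strategy; row scaling; subspace method; matrix-vector complexity

**Mathematics Subject Classification:** 65F10, 65F35, 68W20

## 1. Introduction

Consider a consistent linear system
$$Ax=b,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $m\ge2$, has nonzero rows $a_1^T,\dots,a_m^T$. We seek its least-norm solution $x^*$ and write $r_i(x)=b_i-a_i^Tx$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_{\min}$ is the smallest nonzero singular value, and $P_V$ is the orthogonal projector onto a subspace $V$. A *product* is a multiplication of a vector by $A$ or $A^T$, and $\widetilde O$ hides logarithmic factors.

Kaczmarz's method [1] projects onto one equation at a time, and its block versions [2,3] treat several equations together. Necoara [4] analyzed averaged projections with extrapolated stepsizes, while Niu and Zheng [5] chose blocks greedily in their GBK method. Wen, Yin, Liao and Huang [6] combined these ideas. Given $\zeta,\delta\in(0,1]$ and positive weights $\omega_i^k$, their GABK method forms
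$$\mathcal J_k=\Big\{i:\frac{r_i(x_k)^2}{\|a_i\|^2}\ge\zeta\max_j\frac{r_j(x_k)^2}{\|a_j\|^2}\Big\},\qquad \bar g_k=\sum_{i\in\mathcal J_k}\omega_i^k\frac{r_i(x_k)}{\|a_i\|^2}a_i,\tag{1.2}$$
and moves along $\bar g_k$ by $2-\delta$ times the error-minimizing step. Their main result [6, Theorem 2.1] is
$$\|x_{k+1}-x^*\|^2\le\Big(1-\frac{\delta(2-\delta)\zeta|\mathcal J_k|\omega_{\min}\sigma_{\min}^2(A)}{\omega_{\max}\lambda_{\max}^{block}\|A\|_F^2}\Big)\|x_k-x^*\|^2.\tag{1.3}$$
Here $\omega_{\min},\omega_{\max}$ are the extreme weights, and $\lambda^{block}_{\max}$ is the maximum over the blocks of $\lambda_{\mathcal J}=\|\sum_{i\in\mathcal J}a_ia_i^T/\|a_i\|^2\|$. Other greedy rules and momentum variants are studied in [7–11]. Their worst-case iteration bounds also grow linearly with a squared condition number.

A GABK iteration evaluates the whole residual, so it should also be compared with general methods based on products. Three results are closest to ours.

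- For a *given* nonsingular diagonal matrix $D$ and any $j$, conjugate gradients on the normal equations of $DAx=Db$ reach accuracy $\varepsilon$ with $O\big(j+\frac{\sigma_{j+1}(DA)}{\sigma_{\min}(DA)}\log\frac1\varepsilon\big)$ products [12]. Matching lower bounds are proved in [13].
- For full column rank, Jambulapati et al. [14] compute a nearly optimal $D$ at the cost of $\widetilde O(\kappa_\infty^3)$ products, where $\kappa_\infty=\inf_D\|DA\|/\sigma_{\min}(DA)$.
- Karmarkar, O'Carroll and Sidford [15] solve $\ell_2$-$\ell_1$ matrix games with $\widetilde O(\varepsilon^{-2/3})$ products. For equations, this corresponds to reducing $\max_i|r_i|/\|a_i\|$ at the rate $k^{-3/2}$.

We show that $\|a_i\|$ in the last estimate can essentially be replaced by the norm of a low-dimensional projection of $a_i$. In exact arithmetic and with high probability, $\widetilde O(k)$ products yield a subspace $V$ of dimension $\widetilde O(k)$ and a point $y$ with
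$$|r_i(y)|\le O\Big(\frac{\log m}{k^{3/2}}\Big)\|x_0-x^*\|\Big(\|P_Va_i\|^2+\frac{\|a_i\|^2}{m}\Big)^{1/2}\quad\text{for every }i.\tag{1.4}$$
These inequalities can be squared and summed with arbitrary nonnegative weights, so they control all row scalings simultaneously. To express the resulting rate, put $\|B\|_{(d)}^2=\sum_{j\le d}\sigma_j^2(B)$, with the singular values in decreasing order and padded by zeros. Define
$$K_d=\sup_{0\ne e\in\operatorname{range}(A^T)}\ \inf_{\substack{D\text{ diagonal}\\ DAe\ne0}}\frac{\|DA\|_{(d)}^2\|e\|^2}{\|DAe\|^2}.$$
Then $1\le K_d\le K_{d+1}$ and
$$K_d\le\inf_{D\text{ nonsingular diagonal}}\frac{\|DA\|^2_{(d)}}{\sigma_{\min}^2(DA)}\le\frac{\|A\|_F^2}{\sigma_{\min}^2(A)}.\tag{1.5}$$
Our method retains (1.3) at every iteration. With high probability it also satisfies
$$\|x_k-x^*\|\le2\exp\Big(-\frac{ck}{(K_d\log^2m)^{1/3}}\Big)\|x_0-x^*\|,\qquad d=\widetilde O(k),$$
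for an absolute constant $c>0$. The resulting number of products can be polynomially smaller than both $\kappa_\infty$ and the cube root of the best scaled value of $\|A\|_F^2/\sigma_{\min}^2(A)$.

Unlike GABK, the method is randomized, stores a subspace, and solves a convex problem on it at each iteration. Our comparisons concern iterations and products. We do not claim a lower total arithmetic cost than methods that sample rows, such as [16,17].

Several ingredients are borrowed. Minimizing the error over earlier Kaczmarz directions appears in [18], weights given by powers of residuals in [19], and minimizing an objective over earlier gradients in [20]. Treating large residuals separately resembles width reduction [21], and learning the matrix along directions of large curvature is used in [15]. The trace potential in Lemma 2.1 comes from the fast filter of Diakonikolas et al. [22]. Our contribution is the normalization by projected row norms and the estimate (1.4) that it yields.

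Section 2 describes the method and proves the estimates. Section 3 works out two examples, and Section 4 concludes.

## 2. A greedy average block Kaczmarz algorithm with projected row norms

Fix a failure probability $\beta\in(0,1)$ and set
$$p=\lceil2\log_2m\rceil+3,\qquad \eta=m2^{1-p},\qquad \ell=\lceil\log_2(3m^2/\beta)\rceil.$$
Thus $p\ge5$ and $\eta\le1/(4m)\le1/8$. Choose numbers $\mu_i$ with $\|a_i\|^2/(2m)\le\mu_i\le\|a_i\|^2/m$. For a subspace $V\subseteq\operatorname{range}(A^T)$, define
$$v_i(V)=\|P_Va_i\|^2+\mu_i,\qquad \gamma_i(x,V)=\frac{r_i(x)^2}{v_i(V)},\qquad \Psi(x,V)=\sum_{i=1}^m\gamma_i(x,V)^p.$$
Enlarging $V$ cannot increase any $\gamma_i$.

Algorithm 1 enlarges $V$ by directions found with the power method. Once the decrease of $\Psi$ is comparable to its first-order prediction, it adds a greedy average block direction and stops. This direction has the form (1.2), with $v_i(V)$ in place of $\|a_i\|^2$.

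**Algorithm 1:** Enlarge$(x,V)$.

1. Put $v_i=v_i(V)$, $\gamma_i=\gamma_i(x,V)$ and $w_i=\gamma_i^p/v_i$. Let $M=(I-P_V)A^T\operatorname{diag}(w)A(I-P_V)$, without forming this matrix.
2. Draw a fresh standard Gaussian vector $z\in\mathbb R^n$. Put $\xi=M^\ell z/\|M^\ell z\|$, or $\xi=0$ if $M^\ell z=0$. Let $V^+=V+\operatorname{span}\{\xi\}$.
3. If
$$p\,\xi^TM\xi\le2\big(\Psi(x,V)-\Psi(x,V^+)\big)+\eta\Psi(x,V),\tag{2.1}$$
return $V^++\operatorname{span}\{g\}$, where
$$\mathcal J=\Big\{i:\gamma_i\ge\tfrac12\max_j\gamma_j\Big\},\qquad g=\sum_{i\in\mathcal J}\gamma_i^{p-1}\frac{r_i(x)}{v_i}a_i.$$
4. Otherwise replace $V$ by $V^+$ and go to Step 1.

One pass through these steps is called a *round*. A round that fails (2.1) increases $\dim V$, so every call terminates.

**Algorithm 2:** GABK with projected row norms (PGABK).

Input: $A$, $b$, $\beta$ and $x_0\in\operatorname{range}(A^T)$. Set $V_0=\{0\}$. For $k=0,1,\dots$, while $Ax_k\ne b$:

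1. Compute $\bar g_k$ by (1.2), with any $\zeta\in(0,1]$ and any positive weights.
2. Set $U_k=\text{Enlarge}(x_k,V_k+\operatorname{span}\{\bar g_k\})$.
3. Find $y_k\in x_0+U_k$ with $\Psi(y_k,U_k)\le(1+\eta^2/8)\min_{y\in x_0+U_k}\Psi(y,U_k)$.
4. Set $V_{k+1}=\text{Enlarge}(y_k,U_k)$.
5. Set $x_{k+1}=x_0+P_{V_{k+1}}(x^*-x_0)$.

Step 5 does not require $x^*$. Modulo the current subspace, each new direction equals $A^Tc$ for a known vector $c$, and $(A^Tc)^Tx^*=c^Tb$. Hence Gram–Schmidt orthogonalization gives an orthonormal basis together with its inner products with $x^*$.

The convergence proof uses three lemmas. Put
$$L=1+\big\lceil12\big((2\ell+1)p\ln(12m)+\ell\big)\big\rceil=O(\ell\log^2m).$$
We say that a call of Algorithm 1 is *successful* if it takes at most $L$ rounds and $\xi^TM\xi\ge\|M\|/2$ in its last round.

**Lemma 2.1.** *Algorithm 2 reaches $x^*$ in at most $\operatorname{rank}(A)$ iterations. With probability at least $1-\beta$, all its calls of Algorithm 1 are successful.*

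*Proof.* If $x_k\ne x^*$, then $\bar g_k^T(x^*-x_k)>0$, while $x^*-x_k\perp V_k$. Thus $\dim V_{k+1}>\dim V_k$. This proves the first assertion and shows that there are at most $2m$ calls.

Consider a round with $M\ne0$. Let $1=\lambda_1\ge\dots\ge\lambda_r>0$, $r\le m$, be the nonzero eigenvalues of $M/\|M\|$, and let $z_j$ be the corresponding coordinates of $z$. If $\xi^TM\xi<\|M\|/2$, then $\sum_j(\lambda_j-\frac12)\lambda_j^{2\ell}z_j^2\le0$, and therefore
$$z_1^2\le4^{-\ell}\sum_{j=2}^rz_j^2.$$
Since $\Pr(|z_1|\le t)\le t$, this has conditional probability at most $\sqrt m\,2^{-\ell}$. Almost surely every round with $M\ne0$ adds a dimension, so the whole run has at most $m$ such rounds.

We next bound the length of one call. Fix the state at the start of a round with $M\ne0$. Let $w^+$ and $M^+$ be the quantities of Step 1 for $V^+$, and put
$$\widetilde M=(I-P_V)A^T\operatorname{diag}(w^+)A(I-P_V).$$
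Then $M^+$ is a compression of $\widetilde M$, and $0\preceq\widetilde M\preceq M$. For a unit eigenvector $u$ of $\widetilde M$ with eigenvalue $\lambda$, Jensen's inequality gives $u^TM^{2\ell}u\ge(u^TMu)^{2\ell}\ge\lambda^{2\ell}$. With $\bar s_i=a_i^TM^{2\ell}a_i$, it follows that
$$\operatorname{tr}(M^+)^{2\ell+1}\le\operatorname{tr}\widetilde M^{2\ell+1}\le\operatorname{tr}(\widetilde MM^{2\ell})=\sum_iw_i^+\bar s_i.\tag{2.2}$$
Also $Z:=\operatorname{tr}M^{2\ell+1}=\sum_iw_i\bar s_i$.

Let $s_i=(a_i^TM^\ell z)^2$, so that $\mathbb Es_i=\bar s_i$ and $\mathbb Es_i^2=3\bar s_i^2$. Omitting indices with $w_i\bar s_i=0$, define
$$X=\frac{(\sum_iw_is_i)^2}{\sum_iw_is_i^2/\bar s_i}.$$
The Cauchy–Schwarz inequality, applied first to the sum and then to the expectation, gives $X\le Z$ and $\mathbb EX\ge Z^2/(3Z)=Z/3$.

Because $v_i(V^+)=v_i+(a_i^T\xi)^2$, convexity of $v\mapsto v^{-p}$ gives
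$$\Psi(x,V)-\Psi(x,V^+)\ge p\sum_iw_i^+(a_i^T\xi)^2.$$
If (2.1) fails, we therefore have $\sum_iw_i^+s_i<\frac12\sum_iw_is_i$, and hence
$$\frac14\Big(\sum_iw_is_i\Big)^2\le\Big(\sum_i(w_i-w_i^+)s_i\Big)^2\le\Big(\sum_i(w_i-w_i^+)\bar s_i\Big)\sum_i\frac{w_is_i^2}{\bar s_i}.$$
By (2.2), $\operatorname{tr}(M^+)^{2\ell+1}\le Z-X/4$ in this case.

Let $Z_j$ be the value of $Z$ in round $j$ of the call, with $Z_j=0$ if that round is not executed. Since $Z-X/4\ge0$ always, the preceding bound gives
$$\mathbb EZ_L\le(11/12)^{L-1}Z_1,$$
conditionally on the input of the call.

Let $\Psi_1$ be the initial value of $\Psi$. If $\Psi_1=0$, the call ends at once. Otherwise $Z_1\le(2m\Psi_1)^{2\ell+1}$, because $\|a_i\|^2\le2mv_i$. Since $\mu_i\le v_i\le3m\mu_i$ for every subspace, $\Psi$ stays above $(3m)^{-p}\Psi_1$. Failure of (2.1) in round $L$ thus implies
$$Z_L\ge\big(\eta p^{-1}(3m)^{-p}\Psi_1\big)^{2\ell+1}.$$
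As $2mp/\eta=p2^p\le4^p$, Markov's inequality bounds the probability of this event by
$$(11/12)^{L-1}(12m)^{p(2\ell+1)}\le2^{-\ell}.$$
The total failure probability is at most $(m^{3/2}+2m)2^{-\ell}\le\beta$. □

The next lemma explains the first call in each iteration.

**Lemma 2.2.** *If a successful call* Enlarge$(x,V)$ *returns $U$, then*
$$|r_i(x)|\le2\|P_U(x^*-x)\|\sqrt{v_i(U)}\qquad\text{for all }i.$$

*Proof.* Let $V'$ be the subspace at the start of the last round, and use the notation of that round. We may assume that $\Gamma=\max_i\gamma_i>0$. Put $S=\sum_{i\in\mathcal J}\gamma_i^p$. Then
$$g^T(x^*-x)=S,\qquad \Psi(x,V')\le S+m2^{-p}\Gamma^p\le(1+\eta/2)S.$$
Success and (2.1) give $\|M\|\le(4+2\eta)\Psi(x,V')/p\le S$.

Since $\|P_{V'}a_i\|\le\sqrt{v_i}$, we have
$$\|P_{V'}g\|\le\sum_{i\in\mathcal J}\gamma_i^{p-1/2}\le S\sqrt{2/\Gamma}.$$
For a unit vector $u\perp V'$, the Cauchy–Schwarz inequality gives
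$$(g^Tu)^2\le\Big(\sum_{i\in\mathcal J}\gamma_i^{p-1}\Big)u^TMu\le2S^2/\Gamma.$$
Hence $\|g\|\le2S/\sqrt\Gamma$. As $g\in U$, we have $S\le\|g\|\|P_U(x^*-x)\|$, so $\sqrt\Gamma\le2\|P_U(x^*-x)\|$. Finally, $r_i(x)^2\le\Gamma v_i(V')\le\Gamma v_i(U)$. □

Define
$$f_k=\Psi(y_k,U_k)^{1/(2p)},\qquad \Delta_k=\|x_{k+1}-x_k\|=\|P_{V_{k+1}}(x^*-x_k)\|.$$
The central estimate says that a short step $\Delta_k$ forces a large decrease of $f_k$.

**Lemma 2.3.** *Suppose that iterations $k$ and $k+1$ are executed and both calls in iteration $k$ are successful. Then $f_k,\Delta_k>0$ and*
$$f_{k+1}\le f_k\exp\Big(\frac{\eta}{2p}-\frac{f_k}{60p\Delta_k}\Big).\tag{2.3}$$

*Proof.* We have $\Delta_k>0$ because $\bar g_k\in V_{k+1}$. If $f_k=0$, then $y_k=x^*$ and $x_{k+1}=x^*$, so iteration $k+1$ would not be executed. After dividing $b$ and all points by $f_k$, we may assume that $f_k=1$. This does not affect the subspaces or the test (2.1).

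Write $y=y_k$, $U=U_k$, $V''=V_{k+1}$ and $\Delta=\Delta_k$. Let $V'$ be the subspace at the start of the last round of Enlarge$(y,U)$, and let $\gamma_i,w_i,M,\mathcal J,g$ refer to that round. Thus $U\subseteq V'\subseteq V''$ and $\dim V''\le\dim V'+2$. Denote the values of $v_i(\cdot)$ on these three subspaces by $v_i\le v_i'\le v_i''$. Put
$$u_i=\frac{a_i}{\sqrt{v_i}},\qquad \rho_i=\frac{r_i(y)}{\sqrt{v_i}},\qquad h_i=\rho_i^{2p-1},\qquad \tau_i'=\frac{v_i}{v_i'},\qquad \tau_i=\frac{v_i}{v_i''}.$$
Then $\sum_i\rho_i^{2p}=1$, $\gamma_i=\tau_i'\rho_i^2$ and $g=\sum_{i\in\mathcal J}(\tau_i')^ph_iu_i$. With $W=V''\cap U^\perp$, define
$$G=\sum_i\rho_i^{2p}(1-\tau_i^p)=1-\Psi(y,V''),\qquad \tilde g=\sum_i\tau_i^ph_iu_i,\qquad H=\|P_W\tilde g\|.$$

We need two scalar estimates. Distinguishing whether $\rho_i^2\ge1/2$ gives $|h_i|\le2\rho_i^{2p}+\eta/m$. Consequently,
$$\sum_i|h_i|\le2+\eta,\qquad \sum_i|h_i|(1-\tau_i^p)\le2G+\eta.\tag{2.4}$$
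Also, for real $\rho$ and $|t|\le1/(8p)$,
$$(\rho-t)^{2p}\le\rho^{2p}-2p\rho^{2p-1}t+6p^2(\rho^{2p}+2^{-p})t^2.\tag{2.5}$$
This follows from Taylor's formula, because $\bar\rho=\max\{|\rho|,2^{-1/2}\}$ satisfies $(|\rho|+|t|)^{2p-2}\le e^{\sqrt2/4}\bar\rho^{\,2p-2}\le3\bar\rho^{\,2p}$.

*Step 1: near-stationarity on $U$.* Let $s\in U$ satisfy $\max_i|u_i^Ts|=\eta/(8p)$. The choice of $y$ and (2.5) give
$$1-\frac{\eta^2}{8}\le\Psi(y\pm s,U)\le1\mp2p\sum_ih_iu_i^Ts+\frac{\eta^2}{8}.$$
By homogeneity,
$$\Big|\sum_ih_iu_i^Ts\Big|\le\eta\max_i|u_i^Ts|\qquad\text{for all }s\in U.\tag{2.6}$$

*Step 2: descent in the new directions.* Take $s=P_W\tilde g/(8pH)$, or $s=0$ if $H=0$. Since $\|P_Wa_i\|^2=v_i''-v_i$,
$$\tau_i(u_i^Ts)^2\le\frac{1-\tau_i}{64p^2}\le\frac{1-\tau_i^p}{64p^2}.$$
Apply (2.5) with $\rho=\sqrt{\tau_i}\rho_i$ and $t=\sqrt{\tau_i}\,u_i^Ts$, and sum over $i$. This gives
$$\Psi(y+s,V'')\le1-G-\frac H4+\frac3{32}\Big(G+\frac\eta2\Big)\le1-\frac{H+22G}{25}+\frac{3\eta}{64}.\tag{2.7}$$
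The second-order term has been absorbed by the growth of the projected row norms.

*Step 3: a lower bound on the decrease.* We claim that
$$1-\eta\le\Delta(H+22G+17\eta).\tag{2.8}$$
Let $e=x^*-x_k$. Lemma 2.2 gives $|u_i^Te|\le2\Delta$ for all $i$. The vector $y-x_k$ belongs to $U$, and $u_i^T(y-x_k)=u_i^Te-\rho_i$ has modulus at most $2\Delta+1$. Hence (2.6) yields
$$\sum_ih_iu_i^Te\ge1-\eta-2\eta\Delta.\tag{2.9}$$
By (2.4), the left side is at most $2\Delta(2+\eta)$. This proves (2.8) if $G>1/2$.

Assume now that $G\le1/2$. Then $1/2\le\Psi(y,V')\le1$, so $1/2\le(2m)^{-1/p}\le\max_i\gamma_i\le1$. It follows that
$$\gamma_i\ge\frac14\quad(i\in\mathcal J),\qquad (\tau_i')^{p-1/2}|h_i|=\gamma_i^{p-1/2}\le\frac\eta m\quad(i\notin\mathcal J).\tag{2.10}$$
By (2.4) and (2.10), the coefficients of the $u_i$ in $g$ differ from the $h_i$ by at most $2G+2\eta$ in total absolute value. Thus (2.9) gives
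$$g^Te\ge1-\eta-\Delta(4G+6\eta).\tag{2.11}$$

Since $g\in V''$, we have $g^Te\le\Delta\|g\|$ and
$$\|g\|\le H+\|P_U\tilde g\|+\|P_{V''}(g-\tilde g)\|.$$
The bound $\|P_Uu_i\|\le1$, together with (2.4) and (2.6), gives $\|P_U\tilde g\|\le2G+2\eta$.

For the last term we use $\|P_{V''}u_i\|\le\tau_i^{-1/2}$. By (2.10), the indices outside $\mathcal J$ contribute at most $\eta$. For $i\in\mathcal J$, put $\theta_i=v_i'/v_i''\in(0,1]$. The contribution of this index is at most
$$\big((\tau_i')^p-\tau_i^p\big)\tau_i^{-1/2}|h_i|=\gamma_i^{p-1/2}\frac{1-\theta_i^p}{\sqrt{\theta_i}}\le2p\gamma_i^p\frac{1-\theta_i}{\theta_i}=2pw_i(v_i''-v_i').$$
Since $V''$ has at most two more dimensions than $V'$,
$$\sum_iw_i(v_i''-v_i')=\operatorname{tr}\big(M(P_{V''}-P_{V'})\big)\le2\|M\|.$$
Success and (2.1) give $p\|M\|\le4G+2\eta$. The indices in $\mathcal J$ therefore contribute at most $16G+8\eta$. Altogether, $\|g\|\le H+18G+11\eta$, and (2.11) proves (2.8).

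*Step 4: conclusion.* Combining (2.7) and (2.8), and using $\eta\le1/8$, we obtain
$$\Psi(y+s,V'')\le1+\frac{3\eta}4-\frac1{30\Delta}.$$
Because $y+s\in x_0+V''$ and $V''\subseteq U_{k+1}$,
$$f_{k+1}^{2p}\le(1+\eta^2/8)\Psi(y+s,V'')\le\exp\Big(\eta-\frac1{30\Delta}\Big).$$
Undoing the normalization gives (2.3). □

**Theorem 2.1.** *Let* (1.1) *be consistent, with $m\ge2$ and no zero row. Run Algorithm 2 in exact arithmetic from $x_0\in\operatorname{range}(A^T)$. Then $x_{k+1}$ is never farther from $x^*$ than the result of the GABK step from $x_k$ along $\bar g_k$, so* (1.3) *holds. With probability at least $1-\beta$, the following also hold throughout the run.*

(a) *Each iteration uses $O(\ell^2\log^2m)$ products, and $\dim V_k\le(2L+3)k$.*

(b) *For $0\le j<k$ and every row $i$,*
$$|r_i(y_k)|\le\frac{62p\,\|x_j-x^*\|}{(k-j)^{3/2}}\Big(\|P_{U_k}a_i\|^2+\frac{\|a_i\|^2}{m}\Big)^{1/2}.\tag{2.12}$$

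(c) *For $k\ge1$ and $d=\dim V_k$,*
$$\|x_k-x^*\|\le2^{\,1-k/(33(p^2K_d)^{1/3})}\,\|x_0-x^*\|.\tag{2.13}$$

*Proof.* The GABK step ends in $x_0+V_{k+1}$, and $x_{k+1}$ is the point of this affine space closest to $x^*$. This proves the first assertion. For the rest, assume that all calls are successful, as Lemma 2.1 permits.

We store the image under $A$ of every basis vector. A round then needs $2\ell+O(1)$ products, and a call adds at most $L+1$ dimensions. This proves (a).

For (b), we may assume that $f_k>0$. By (2.3), for $j\le t<k$,
$$\frac1{f_{t+1}}\ge e^{-\eta/(2p)}\Big(\frac1{f_t}+\frac1{60p\Delta_t}\Big).$$
Since $k\le m$ and $m\eta/(2p)\le1/40$, iterating this inequality gives
$$\frac1{f_k}\ge\frac1{62p}\sum_{t=j}^{k-1}\frac1{\Delta_t}\ge\frac{(k-j)^{3/2}}{62p\big(\sum_{t=j}^{k-1}\Delta_t^2\big)^{1/2}}.$$
The last step compares the harmonic and quadratic means. The increments $x_{t+1}-x_t$ are projections of $x^*-x_j$ onto mutually orthogonal subspaces, so $\sum_{t=j}^{k-1}\Delta_t^2\le\|x_j-x^*\|^2$. Thus
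$$f_k\le62p\,(k-j)^{-3/2}\|x_j-x^*\|.\tag{2.14}$$
As $r_i(y_k)^2\le f_k^2v_i(U_k)$, this proves (b).

For (c), consider an iteration $t$ with $\dim U_t\le d$. For every diagonal $D$, Ky Fan's maximum principle gives
$$\|DA(y_t-x^*)\|^2\le f_t^2\Big(\|DAP_{U_t}\|_F^2+\frac{\|DA\|_F^2}{m}\Big)\le2f_t^2\|DA\|_{(d)}^2.$$
Since $y_t-x^*\in\operatorname{range}(A^T)$ and $y_t\in x_0+V_{t+1}$, the definition of $K_d$ yields
$$\|x_{t+1}-x^*\|\le\|y_t-x^*\|\le\sqrt{2K_d}\,f_t.$$
Put $Q=(p^2K_d)^{1/3}\ge2$ and $N=\lceil32Q\rceil$. Whenever $j+N+1\le k$, we may take $t=j+N$, and (2.14) gives
$$\|x_{j+N+1}-x^*\|\le\frac{62\sqrt2}{32^{3/2}}\|x_j-x^*\|\le\frac12\|x_j-x^*\|.$$
The error is nonincreasing and $N+1\le33Q$, so (2.13) follows. □

We now turn (2.13) into a count of products. Let $T(A)$ be the least positive integer $T$ with $T^3\ge K_T$. For $2\le q\le\infty$, put
$$\kappa_q=\inf_{D\text{ nonsingular diagonal}}\frac{\|DA\|_{S_q}}{\sigma_{\min}(DA)},$$
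where $\|\cdot\|_{S_q}$ is the $\ell_q$ norm of the singular values.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, with probability at least $1-\beta$, Algorithm 2 reduces the error by any factor $\varepsilon\in(0,1/2)$ using*
$$T(A)\,\log^{3/2}(1/\varepsilon)\,\operatorname{polylog}(m/\beta)$$
*products. Moreover:*

(i) *$T(A)\le\lceil\kappa_q^{q/(q+1)}\rceil$ for every $q\in[2,\infty]$, where the exponent is $1$ for $q=\infty$.*

(ii) *If, for some choice of the GABK parameters, the factor in* (1.3) *is at most $1-\nu$ at every non-solution point, where $\nu>0$, then $T(A)\le\lceil\nu^{-1/2}\rceil$.*

*Proof.* Write $T=T(A)$ and $t=\log_2(2/\varepsilon)$. Take $k=cT$, where $c=\lceil(33^3t^3p^2(2L+3))^{1/2}\rceil$. Since $K_{jT}\le jK_T$ for positive integers $j$, the number $K_d$ in (2.13) is at most $(2L+3)cT^3$. Hence $k\ge33t(p^2K_d)^{1/3}$. The count follows from Theorem 2.1(a) and (c).

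Hölder's inequality and (1.5) give $K_d\le d^{1-2/q}\kappa_q^2$, which proves (i).

For (ii), fix $0\ne e\in\operatorname{range}(A^T)$ and let $\mathcal J$ be the block (1.2) at $x^*-e$. Set $D_{ii}=1/\|a_i\|$ on $\mathcal J$ and $D_{ii}=0$ elsewhere. Then $\|DA\|_{(d)}^2\le d\lambda_{\mathcal J}$, while
$$\|DAe\|^2\ge\zeta|\mathcal J|\frac{\|Ae\|^2}{\|A\|_F^2}\ge\frac{\zeta|\mathcal J|\sigma_{\min}^2(A)}{\|A\|_F^2}\|e\|^2\ge\nu\lambda_{\mathcal J}\|e\|^2.$$
Thus $K_d\le d/\nu$. □

Part (ii) shows that, up to logarithms, the method attains at least the square root of every uniform iteration bound supplied by (1.3), including the gain from large blocks.

**Remark 2.1.** The exponent $1/3$ in (2.13) is optimal for methods based only on products. By [13, Theorem 2.8], for $n\ge C\kappa^{13}$, a randomized method needs at least $\frac18\kappa\ln n$ products to guarantee $\|Ax-b\|\le\|b\|/n$ with probability $5/6$ on all symmetric $n\times n$ systems of condition number at most $\kappa$. Such systems have $K_d\le d\kappa^2$. Suppose that (2.13) held with an exponent $\theta<1/3$, with $d=\widetilde O(k)$ and polylogarithmic overheads. Taking $n$ polynomial in $\kappa$ and $\varepsilon=1/(n\kappa)$ would then give $\widetilde O(\kappa^{2\theta/(1-\theta)})=o(\kappa)$ products, a contradiction.

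Our method can itself be run in this model. Suitable $\mu_i$ are obtained, with probability $1-\beta$, from $O(\log(m/\beta))$ products with Gaussian vectors. They can replace $\|a_i\|^2$ in (1.2), since (a)–(c) use only the inequality $\bar g_k^T(x^*-x_k)>0$.

It remains to account for the work other than products. With a subspace of dimension $d$, the basis and its image occupy $O((m+n)d)$ numbers, and one application of $I-P_V$ costs $O(nd)$ operations. Step 3 of Algorithm 2 is an $\ell_{2p}$ regression with a stored $m\times d$ matrix, to relative accuracy $m^{-O(1)}$, and it makes no further use of $A$. After orthonormalizing the columns and centering at the least-squares solution, its objective $\Psi^{1/(2p)}$ is $1$-Lipschitz. Its minimizer then lies in a known ball of radius at most $m$ times the optimal value. The ellipsoid method therefore solves it with $\widetilde O(md^3)$ operations. This cost can dominate when $d$ is not small or $A$ is sparse.

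## 3. Examples

The two examples below are evaluated analytically. We report no numerical experiments.

### 3.1. Example 1. A well-conditioned system on which GABK is slow

Fix $\zeta\in(0,1]$ and an even integer $n>3/\zeta$. Let $E$ be the plane spanned by $(1,\dots,1)^T$ and $(1,-1,\dots,1,-1)^T$. Choose unit vectors $a_+,a_-\in E$ at an angle $\phi$ with $\sin^2\phi=3/(\zeta n)$. Let $A$ consist of the rows of $I_n$ and two copies of each of $a_+^T$ and $a_-^T$. Its condition number is at most $\sqrt5$, and $\|A\|_F^2/\sigma_{\min}^2(A)=n+4$.

Suppose that the error $e$ lies in $E$ and is orthogonal to $a_-$. Then
$$e_i^2\le\frac2n\|e\|^2<\frac3n\|e\|^2=\zeta(a_+^Te)^2,$$
so the block (1.2) contains exactly the copies of $a_+$. Both GBK and GABK with $\delta=1$, whatever the weights, project onto this equation. The new error lies in $E$ and is orthogonal to $a_+$, so the argument repeats. Hence
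$$\|x_k-x^*\|^2=\Big(1-\frac3{\zeta n}\Big)^k\|x_0-x^*\|^2.$$
For fixed $\zeta$, the linear dependence on $\|A\|_F^2/\sigma_{\min}^2(A)$ is therefore attained by these methods.

Taking $D$ to select the rows of $I_n$ gives $K_d\le d$ and $T(A)=1$. PGABK thus halves the error with polylogarithmically many products.

### 3.2. Example 2. A system requiring both scaling and truncation

Let $t\ge2$ be an integer, $N=t^9$ and $\tan\phi=t^{-3}$. Take $A=\operatorname{diag}(A_1,A_2)$. The matrix $A_1$ has two copies of each of the rows $(\cos\phi,\pm\sin\phi)$. The matrix $A_2$ has $j$ copies of the $j$th row of $I_N$, for $j=1,\dots,N$. All rows have norm one, and $\log m=O(\log t)$.

Multiply the rows of $A_1$ by $1/(2\sin\phi)$ and the copies of the $j$th row of $I_N$ by $j^{-1/2}$. The singular values become $t^3,1,\dots,1$. Hence $K_d\le t^6+d$ and $T(A)\le t^2+1$. Without being given this scaling, PGABK halves the error with $\widetilde O(t^2)$ products. The alternatives discussed in Section 1 give larger powers of $t$.

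- **GABK with $\delta=1$, and GBK.** Start with an error in the first two coordinates that is orthogonal to a row of $A_1$. As in Example 1, each iteration multiplies its norm by $\cos2\phi=(t^6-1)/(t^6+1)$. Halving it takes order $t^6$ iterations.

- **Conjugate gradients on the normal equations.** The error after $k$ iterations is $P(A^TA)e_0$, where $\deg P\le k$ and $P(0)=1$. The matrix $A_2^TA_2$ has eigenvalues $1,\dots,N$. We use the inequality of Ehlich–Zeller and Rivlin–Cheney, as stated in [23]: if $P(0),\dots,P(N)$ lie in an interval of length $h$ and $|P'|\ge c$ somewhere on $[0,N]$, then $\deg P\ge\sqrt{cN/(c+h)}$. With $h=3/2$ and $c=1/2$, it shows that $\max_{1\le j\le N}|P(j)|>1/2$ whenever $k<\sqrt N/2$. By the minimax theorem, there is a single initial error for which no such polynomial reduces the norm by more than a factor of two. Thus order $t^{9/2}$ iterations can be necessary.

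- **Bounds using the best spectral condition number.** For every nonsingular diagonal $D$, the norms of the first two columns of $DA$ have ratio $t^3$. Thus $\kappa_\infty\ge t^3$, and even a bound linear in $\kappa_\infty$ is of order at least $t^3$.

- **Cube-root bounds using full row norms.** We have $\kappa_2^{2/3}\ge\operatorname{rank}(A)^{1/3}>t^3$. Likewise, an error that vanishes in the first two coordinates and is constant in the others has $\|Ae\|_\infty=t^{-9/2}\|e\|$. A residual rate $k^{-3/2}$ with full row norms excludes such an error only when $k$ is of order $t^3$.

The first two items are lower bounds on actual iteration counts, while the last two compare guarantees. In particular, Theorem 2.1 is polynomially stronger on this family than both endpoint cases $q=2$ and $q=\infty$ of Corollary 2.1(i).

## 4. Conclusions

Measuring residuals against projected row norms gives a greedy average block Kaczmarz method with a separate $k^{-3/2}$ residual bound for every equation. For consistent systems, in exact arithmetic and with high probability, its convergence is governed by the cube root of a truncated condition number under the best row scaling. It also retains the one-step estimate (1.3). The price is randomization, polylogarithmically many products per iteration, and optimization over a stored subspace. Whether the same rate is possible with short recurrences, and how the method behaves in floating-point arithmetic, are not settled here.
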